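# A Universal Integral Sliding-Mode Parallel Control Approach to Semi-Global Stabilization via Finitely Many Affine Cells

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper studies which non-affine systems $\dot x=f(x,u)$, with $f$ locally Lipschitz, can be stabilized by a sliding-mode parallel controller with finitely many affine cells. Zhang, Gao, Deng and Qiu proved universality under Lyapunov conditions that force local exponential stability, with a number of cells depending on the plant. Both restrictions are removed here by adding integral sliding variables to the controller. If a locally Lipschitz law $\dot u=g(x,u)$ makes the origin globally asymptotically stable, then on every compact set a finite-cell controller, whose size is bounded in terms of the dimensions alone, asymptotically stabilizes $(x,u)=0$ for all Filippov solutions. The conclusion extends to discontinuous and dynamic stabilizers that satisfy $|\dot u|\le C|(x,u)|$ locally. For stabilizers of an equilibrium, this rate bound can be dropped if the new controller starts from a prescribed state. The added states remain bounded but need not converge. This is unavoidable: there is a smooth stabilizable plant for which no finite-cell controller of any order makes the closed-loop origin asymptotically stable. The results are existence theorems, and the size bound is large.

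## 1 Introduction

Piecewise affine (PWA) controllers are attractive because they are described by finitely many matrices and polyhedral cells [1]. Sliding-mode controllers use relays to hold the state on a chosen surface [2], and integral sliding variables allow the motion to start on that surface [3]. A basic question about any such class of controllers is *universality*: if a plant can be stabilized at all, can it be stabilized within the class?

Gao et al. [4] studied this question for fuzzy integral sliding-mode controllers. The closest work is that of Zhang, Gao, Deng and Qiu [5] on integral sliding-mode parallel control. They call a plant globally asymptotically or exponentially stabilizable (GAS or GES) if some law $\dot u=g(x,u)$ gives the closed loop that property. Their Theorem 3 proves semi-global universality for GES plants. Their Theorem 4 treats GAS plants whose closed loop has a Lyapunov function satisfying

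$$|\nabla V|\le c_1,\qquad \dot V\le-c_2|(x,u)|,\qquad c_1,c_2>0. \tag{1}$$

Condition (1) implies local exponential stability (Remark 1), so genuinely asymptotic stabilization is left open. Their construction also refines the partition until an approximation error is small enough, and the number of cells depends on the plant.

Other constructions do not close this gap. Steentjes, Lazar and Doban [6] compute continuous PWA stabilizers, subject to the feasibility of a verification or synthesis problem. The patchy feedbacks of Ancona and Bressan [7] cover all asymptotically controllable systems, but they use infinitely many patches in general, and Carathéodory rather than Filippov solutions. Fixed-size approximators, such as those of Maiorov and Pinkus [8], achieve a small uniform error, which in general guarantees only practical stability.

This paper uses sliding modes to *compute* the feedback law, with an error that vanishes as fast as required near the origin. The approach has three features.

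(i) Condition (1) is removed. Every plant that is GAS by a continuous law is covered (Theorem 3). If the law is locally Lipschitz, no exact initialization of the controller is needed (Corollary 1). The numbers of cells and states depend only on the dimensions.

(ii) Among parallel controllers with linearly bounded input rate, finite-cell controllers stabilize on a given compact set exactly the same plants as arbitrary Filippov controllers (Theorem 2). This includes plants that are not GAS.

(iii) The controller class of [5] has to be enlarged to obtain (i), and the added states cannot in general be stabilized to a point (Theorem 4).

Several ingredients are known. Multiplying by means of a relay is an instance of equivalent control [2], and underlies delta-sigma modulation [9] and the time-division multipliers of analog computing. The approximation step rests on Kolmogorov's superposition theorem [10] and the universal differential equation of Bournez and Pouly [11]. Combining superposition with a universal function of one variable is the idea of [8], and the chain-rule argument for polynomial differential systems is standard [12]. Alternating two subsystems under a clock appears in [13]. The proof of Theorem 4 starts from the obstruction of Brockett [14] and Ryan [15]. To my knowledge, the exact finite-cell realization in Theorem 1 and Theorems 2–4 are new.

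Section 2 formulates the problem. Section 3 constructs the controller, analyzes its sliding motion and states the universality results. Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

*Notations:* $|\cdot|$ is the maximum norm, and $|\cdot|_1$, $|\cdot|_2$ are the usual 1- and 2-norms. We write $a^+=\max\{a,0\}$ and $\bar x=(x,u)$. The function $\operatorname{sgn}$ acts componentwise. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meanings. A set-valued map is *regular* if it is upper semicontinuous with nonempty compact convex values.

## 2 System Description and Preliminaries

Consider the plant

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{2}$$

**Assumption 1.** The map $f$ is locally Lipschitz and $f(0,0)=0$.

This assumption is in force throughout. A *parallel controller of order $p\ge0$* is an inclusion

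$$(\dot u,\dot w)\in G(z),\qquad z=(\bar x,w),\quad w\in\mathbb R^p, \tag{3}$$

with $G$ regular. This includes continuous laws and the Filippov regularizations [16] of locally bounded measurable laws. Stability and basins of attraction always refer to *all* solutions.

**Definition 1.** Let $K\subset\mathbb R^{n+m}$ be compact.

1. The controller (3) *stabilizes (2) on $K$* if the closed loop has an asymptotically stable compact set $\mathcal A\subset\{\bar x=0\}$ whose basin contains $K\times\{w_0\}$ for some $w_0$.
2. It has *linearly bounded rate* if, on each compact set of states, there is $C$ such that $|g_u|\le C|\bar x|$ for all $(g_u,g_w)\in G(z)$.
3. It is *finite-cell* if $G$ is the Filippov regularization of a map that is affine on each component of the complement of finitely many hyperplanes. Its *size* is its order plus the number of hyperplanes.

A controller of size $S$ has at most $2^S$ cells.

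**Remark 1.** The proofs in [5] approximate $g$ near the origin by a linear map with error at most $\varepsilon|\bar x|$, so they require a linearly bounded rate. Near the origin one then has $|\bar x(t)|\ge e^{-Lt}|\bar x(0)|$ for some $L$. Integrating (1) gives $V\ge(c_2/L)|\bar x|$, while the gradient bound gives $V=O(|\bar x|)$. Hence (1) implies local exponential stability.

## 3 Integral Sliding-Mode Parallel Control

### 3.1 A Sliding-Mode Evaluator

The basic element is the equation $\dot s=v_1-v_0\operatorname{sgn}s$ with $|v_1|\le v_0$. If $s(0)=0$, then $s\equiv0$, and the equivalent value of the relay is $v_1/v_0$ whenever $v_0>0$. Chains of these elements form products of bounded ratios. The next lemma shows that such products are enough.

**Lemma 1.** *Let $\rho\ge0$ be a polynomial on $\mathbb R^N$ and let $k\ge1$. There are an integer $d\ge k$ and a polynomial map $Q:\mathbb R^d\to\mathbb R^{(d+1)\times N}$, depending only on $N,\rho,k$, with the following property. Let $R>0$, put*

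$$D=\{\zeta\in[-R,R]^N:\rho(\zeta)>0\},$$

*and let $h:D\to[-\frac12,\frac12]^k$ and $\varepsilon:D\to(0,\frac12]$ be continuous. Then there is a smooth map $Z=(Z_0,\dots,Z_d)$ on $\{\rho>0\}$, with $Z_0>0$, such that $b=(Z_1,\dots,Z_d)/Z_0$ satisfies, on $D$,*

$$\frac{\partial Z}{\partial\zeta}=Q(b),\qquad |b|\le1,\qquad |b_j-h_j|\le\varepsilon\quad(1\le j\le k). \tag{4}$$

**Proof.** See Appendix B.

No behavior of $h$ or $\varepsilon$ is prescribed near $\{\rho=0\}$. In particular, $\varepsilon$ may tend to zero there arbitrarily fast.

We now build a PWA system, called an *evaluator*, with input $z\in\mathbb R^\ell$ and output $\nu\in\mathbb R^k$. Its data are a polynomial $\rho\ge0$ on $\mathbb R^\ell$, a compact set $\Omega\subset\mathbb R^\ell$, and continuous maps

$$h:\Omega_\rho\to[-\tfrac12,\tfrac12]^k,\qquad \varepsilon:\Omega_\rho\to(0,\infty),\qquad \Omega_\rho=\Omega\cap\{\rho>0\}.$$

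**The realized function.** Choose $R>0$ with $\Omega\subset[-R/2,R/2]^\ell$. Put $N=\ell+1$ and $\zeta=(\xi,\eta)\in\mathbb R^\ell\times\mathbb R$, and define $D$ using the polynomial $\rho(\xi)+\eta^2$. We may assume $\varepsilon\le\frac12$. The set $\Omega_\rho\times\{0\}$ is closed in $D$. By Tietze's theorem, applied to $h$ and $\log\varepsilon$, both $h$ and $\varepsilon$ extend to $D$ with the same bounds.

Apply Lemma 1 with tolerance $\varepsilon/2$ to the $2k$ functions $h_j^+-\varepsilon/2$ and $(-h_j)^+-\varepsilon/2$. Define

$$\hat h_j(z)=b_j(z,0)^+-b_{k+j}(z,0)^+,\qquad z\in\Omega_\rho.$$

We have $h_j^+-\varepsilon\le b_j\le h_j^+$, and likewise for $b_{k+j}$ and $(-h_j)^+$. Therefore $\hat h$ is continuous and

$$|\hat h-h|\le\varepsilon,\qquad \hat h(z)=0\ \text{ whenever }h(z)=0. \tag{5}$$

**Banks.** A *word* is a tuple $\pi=(i;j_1,\dots,j_e)$ with $1\le i\le N$, $1\le j_1,\dots,j_e\le d$ and $0\le e\le\deg Q$. Appending $j$ to $\pi$ gives $\pi j$. Choose vectors $Q_\pi$ so that the $i$th column of $Q(b)$ is $\sum Q_\pi b_{j_1}\cdots b_{j_e}$, summed over the words starting with $i$.

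A *bank* has state $\chi=(\zeta,y,s)$, where $y=(y_0,\dots,y_d)$. The vector $s$ of integral sliding variables has one component $s_\pi$ for each word with $e\ge1$, and $k$ further components $s_1,\dots,s_k$. Put $z_N=0$ and

$$\lambda_{(i)}=\operatorname{sgn}(z_i-\zeta_i),\qquad \lambda_\pi=\operatorname{sgn}s_\pi\quad(e\ge1).$$

In *run mode* the bank obeys

$$
\begin{aligned}
\dot\zeta_i&=M\lambda_{(i)},&\qquad \dot y&=M\sum_\pi Q_\pi\lambda_\pi,\\
\dot s_{\pi j}&=y_j\lambda_\pi-|y|\lambda_{\pi j},&\qquad \dot s_j&=y_j^+-y_{k+j}^+-|y|\operatorname{sgn}s_j .
\end{aligned} \tag{6}
$$

In *reset mode* it obeys

$$\dot\chi=-M_2\operatorname{sgn}(\chi-\chi^\circ),\qquad \chi^\circ=(\zeta^\circ,Z(\zeta^\circ),0),\quad \zeta^\circ=(0,R). \tag{7}$$

**The evaluator.** It consists of two banks $\chi^1,\chi^2$ and a planar clock

$$\dot\theta=\omega(-\theta_2,\theta_1)+2\omega\operatorname{sgn}(1-|\theta|_1)\,\theta, \tag{8}$$

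where $\omega$ is the angular frequency corresponding to a period $T>0$. Bank 1 resets when $\theta$ is in the third quadrant, and bank 2 resets when it is in the first. Otherwise the banks run. The output is $\nu_j=\operatorname{sgn}s_j$, read from bank 1 if $\theta_2>0$ and from bank 2 if $\theta_2<0$.

Given $T$ and a speed bound $L>0$, set

$$M=L+\frac{4R}{T},\qquad M_1=M\Big(1+\sum_\pi|Q_\pi|\Big),\qquad M_2=\frac{4(B+M_1T)}{T},$$

where $B>M_1T$ is arbitrary. The function $\hat h$ does not depend on $L$, $T$ or $B$.

All these equations are PWA. The numbers of states and switching hyperplanes are bounded in terms of $\ell,k,\rho$ alone.

### 3.2 The Sliding Motion

A *motion* of the evaluator is an absolutely continuous solution in which $\operatorname{sgn}0$ may take any value in $[-1,1]$, with the same value wherever the same relay occurs.

Every Filippov solution of the closed loops below gives such a motion. Indeed, the second term of (8) is radial, so a nonzero clock rotates at speed exactly $\omega$ and meets the axes only at isolated times. Between mode changes, the right-hand side is affine in the relay values, with continuous coefficients. Allowing all values in $[-1,1]$ at the switches gives a regular map, which therefore contains the Filippov regularization.

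Define the compact sets

$$
\begin{aligned}
\mathcal E&=\{\tfrac12\le|\theta|_1\le2,\ \ |\chi^i-\chi^\circ|\le B\ \ (i=1,2)\},\\
\mathcal E_0&=\{|\theta|_1=1,\ \ |\chi^i-\chi^\circ|\le M_1T\ \ (i=1,2)\}\subset\operatorname{int}\mathcal E .
\end{aligned}
$$

**Theorem 1.** *Let $z:[0,t_1]\to\Omega$ be $L$-Lipschitz. Every motion of the evaluator starting in $\mathcal E$ has the following properties on $[0,t_1]$.*

*(a) The state stays in a compact set independent of $z$ and $t_1$, and lies in $\mathcal E_0$ for $t\ge2T$.*

*(b) In each bank, $s(t)=0$ for $t\ge2T$. If $s(0)=0$, then $s\equiv0$.*

*(c) If $\rho(z(t))>0$ for all $t$, then $\nu(t)=\hat h(z(t))$ for almost every $t\ge T$.*

**Proof.** In (6), every sliding variable satisfies an equation $\dot s=v-|y|\operatorname{sgn}s$ with $|v|\le|y|$. Its modulus is therefore nonincreasing, and the same is true in (7).

It follows that $|\chi-\chi^\circ|$ grows at rate at most $M_1$ in run mode. In reset mode it decreases at rate $M_2$ until it vanishes. The first complete reset of each bank begins before time $T$ and lasts $T/4$. By the choice of $M_2$, it ends at $\chi^\circ$, and so does every later reset.

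By (8), $\frac{d}{dt}|\theta|_1\ge\omega|\theta|_1$ when $|\theta|_1<1$, and $\frac{d}{dt}|\theta|_1\le-\omega|\theta|_1$ when $|\theta|_1>1$. Thus $|\theta|_1=1$ from time $(\ln2)/\omega<T$ on. This proves (a) and (b).

For (c), fix $t\ge T$. The bank being read finished a complete reset at some time $t_0\le t-T/4$ and has been running since. During this run, $\xi_i$ starts at $0$ and moves toward $z_i\in[-R/2,R/2]$ at speed $M$. It meets $z_i$ within time $R/(2M)$, and then remains equal to it because $M>L$. The coordinate $\eta$ starts at $R$, remains positive for a time $R/M\le T/4$, and is zero afterwards. Hence $\zeta$ stays in $D$ throughout the run, and $\zeta(t)=(z(t),0)$.

During the run $s\equiv0$, so $|y|\lambda_{\pi j}=y_j\lambda_\pi$ almost everywhere. As long as $y\ne0$, induction on the length of the word gives

$$\lambda_{(i;j_1,\dots,j_e)}=\lambda_{(i)}\frac{y_{j_1}}{|y|}\cdots\frac{y_{j_e}}{|y|}.$$

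Substituting this into (6) yields

$$\dot y=Q\Big(\frac{y_1}{|y|},\dots,\frac{y_d}{|y|}\Big)\dot\zeta. \tag{9}$$

On $D$ we have $|Z|=Z_0>0$. By (4), $Z(\zeta(\cdot))$ also solves (9), with the same value at $t_0$. The right-hand side of (9) is locally Lipschitz in $y\ne0$, and $\dot\zeta$ is bounded. Uniqueness therefore gives $y=Z(\zeta)$ as long as $y\neq0$. Since $Z(\zeta)$ is continuous and never vanishes, this identity holds on the whole run.

Finally, $\dot s_j=0$ gives $\nu_j=(y_j^+-y_{k+j}^+)/|y|=\hat h_j(z)$ almost everywhere. ∎

### 3.3 Universality Discussion

The controller used in the main theorem is

$$\dot u=\gamma|\bar x|\,\nu_u,\qquad \dot w=\gamma\nu_w+\Gamma\nu^{\rm c}. \tag{10}$$

Here $(\nu_u,\nu_w)$ and $\nu^{\rm c}$ are the outputs of two evaluators driven by $z=(\bar x,w)$, and $\gamma,\Gamma$ are constants. Since $|\cdot|$ is the maximum norm, (10) is finite-cell. Its *internal state* consists of $w$ and the evaluator states. When $p=0$, only the first equation and the first evaluator are present.

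**Theorem 2.** *There is a number $S(n,m,p)$ with the following property. Suppose that a parallel controller of order $p$ with linearly bounded rate stabilizes (2) on a compact set $K$. Then so does a finite-cell controller (10) of size at most $S(n,m,p)$.*

*Moreover, there are $\beta\in\mathcal{KL}$ and a compact set $W$ of internal states, whose interior meets $\{s=0\}$, such that every Filippov solution starting in $K\times W$ is bounded and satisfies*

$$|\bar x(t)|\le\beta(|\bar x(0)|,t),\qquad t\ge0. \tag{11}$$

*These solutions reach the integral sliding surface $s=0$ in finite time, and stay on it from the initial time if $s(0)=0$.*

**Proof.** See Appendix C.

The controller (10) itself has linearly bounded rate. Within that class, stabilizability on $K$ is therefore *necessary and sufficient* for finite-cell stabilizability on $K$.

**Corollary 1.** *Suppose that (2) is GAS by a continuous law $g$ with $g(\bar x)=O(|\bar x|)$ at the origin, for instance a locally Lipschitz law. Then the conclusions of Theorem 2 hold for every compact $K$, with size at most $S(n,m,0)$.*

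*If the given closed loop has a $C^1$ Lyapunov function with $c_1|\bar x|^2\le V\le c_2|\bar x|^2$ and $\dot V\le-c_3|\bar x|^2$, for positive constants $c_i$, then one can take $\beta(r,t)=c_4re^{-c_5t}$ with $c_4,c_5>0$.*

**Proof.** The first statement is Theorem 2 with $p=0$. For the second, use the given $V$ in Appendix C, with $3a=c_3/c_2$. That proof gives $|\bar x(t)|\le e^{LT}|\bar x(0)|$ on $[0,T]$ and $\dot V\le-aV$ afterwards. ∎

Thus both plant classes of [5] are covered with a size independent of the plant, and (1) is no longer required. The rate bound can also be removed, at the cost of initializing the controller.

**Theorem 3.** *There is a number $S'(n,m,p)$ with the following property. Suppose that a parallel controller of order $p$ makes the origin $z=0$ asymptotically stable, with basin containing $K\times\{0\}$, where $K$ is compact. Then there are a finite-cell parallel controller of size at most $S'(n,m,p)$, one initial internal state independent of $\bar x(0)$, and $\beta\in\mathcal{KL}$ such that every Filippov solution starting from that internal state with $\bar x(0)\in K$ is bounded and satisfies $s\equiv0$ and (11).*

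**Proof.** See Appendix D.

Neither theorem makes the internal state converge to an equilibrium. The next result shows that asymptotic stability of an equilibrium is impossible in general, even for semialgebraic controllers of arbitrary order.

**Theorem 4.** *Let $\varphi(x)=e^{-1/x^2}$ for $x\ne0$, and $\varphi(0)=0$. The smooth scalar plant*

$$\dot x=(u-\sin x)^2-x\varphi(x) \tag{12}$$

*is GAS by a smooth law. However, consider any controller*

$$u=H_1x+H_2v,\qquad \dot v\in G(x,v),\qquad v\in\mathbb R^q, \tag{13}$$

*with constant matrices $H_1,H_2$ and a regular map $G$ whose graph is semialgebraic. Then the origin of (12)–(13) is not asymptotically stable.*

**Proof.** See Appendix E.

**Remark 2.** Every finite-cell parallel controller has the form (13), with $v=(u,w)$. So does the sliding motion of the controller in [5]. On its sliding surface, $v=S_xx+S_uu$ has a PWA derivative, where $S_x,S_u$ are the surface matrices and $S_u$ is invertible. Hence Theorem 4 of [5] becomes false if its extra hypothesis is deleted and its controller is kept.

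**Remark 3.** The feedback law is stored in the finitely many real constants $Z(\zeta^\circ)$, and the proof of exact convergence uses their exact values. Theorem 2 nevertheless has the usual robustness of an asymptotically stable compact set. Apply Lemma 2 of Appendix A to the final closed loop. By upper semicontinuity, the strict decrease between two level sets persists under small perturbations of the inclusion. Thus $\bar x$ ultimately stays in any prescribed ball around the origin if the perturbation is small enough.

## 4 Examples

### 4.1 A Plant with Zero Linearization

One sliding variable can already go beyond exponential stabilizability. Consider

$$\dot x=(u-x^2)^2-x^5.$$

No controller achieves a local estimate $|\bar x(t)|\le c_4e^{-c_5t}|\bar x(0)|$, because $x$ could then change by only $O(|\bar x(0)|^2)$. By Remark 1, the universality theorems of [5] do not apply.

Take the two-cell controller

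$$\dot s=x-\operatorname{sgn}s,\qquad \dot u=-u+x\operatorname{sgn}s .$$

While $|x|\le\frac13$, the surface $s=0$ is reached within time $\frac32|s(0)|$, and on it $\dot u=-u+x^2$. Put $e=u-x^2$ and $V=(x^2+e^2)/2$. For $x^2+e^2\le\frac19$, the sliding motion satisfies

$$\dot V=-x^6(1-2e)-e^2(1-x+2xe)\le-\tfrac13(x^6+e^2).$$

Hence the closed-loop origin is asymptotically stable.

### 4.2 Nonholonomic Integrator

The plant $\dot x=(u_1,\,u_2,\,x_1u_2-x_2u_1)$ is not GAS by any continuous law [14, 15]. It does have a smooth, globally stabilizing, time-periodic feedback that vanishes at $x=0$ [17]. Integrator backstepping turns this into a smooth periodic stabilizer $\dot u=g(\bar x,t)$ with $g(0,t)=0$.

Generate the phase by an oscillator $w\in\mathbb R^2$ that has constant angular speed and the unit circle as an attracting cycle. Multiply $g$ by $\min\{1,2|w|_2\}$ to make it continuous at $w=0$. The result is a parallel controller of order 2 with linearly bounded rate. Theorem 2 gives a finite-cell stabilizer of size at most $S(3,2,2)$ on every compact set.

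## 5 Conclusions

With additional integral sliding variables, finite-cell parallel controllers are semi-globally universal for GAS plants. No growth condition on the Lyapunov function is needed, and the size depends only on the dimensions. Exact initialization is unnecessary when some stabilizer has linearly bounded rate, but the internal state cannot always be stabilized to a point.

The size bound is very large, and no numerical design procedure is claimed. Finding the smallest sufficient size, and removing the initialization from Theorem 3, remain open.

## Appendix A: Useful Lemmas

**Lemma 2** (Teel and Praly [18]). *Let $F$ be regular, and let the compact set $\mathcal A$ be asymptotically stable for $\dot z\in F(z)$. Its basin is open. On the basin there is a smooth function $V\ge0$ with compact sublevel sets, vanishing exactly on $\mathcal A$, such that $\nabla V(z)\cdot v\le-V(z)$ for all $v\in F(z)$.*

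**Lemma 3** ([19, Chapter 7]). *Let $F$ be regular, and suppose that all solutions of $\dot z\in F(z)$ starting in a compact set $\mathcal I$ remain in one compact set. Let $\omega(\mathcal I)$ be the set of limits of sequences $z_j(t_j)$, where $t_j\to\infty$ and the $z_j$ are solutions starting in $\mathcal I$. If $\omega(\mathcal I)\subset\operatorname{int}\mathcal I$, then $\omega(\mathcal I)$ is compact and asymptotically stable, and its basin contains $\mathcal I$.*

**Lemma 4** (Kolmogorov [10], rescaled). *There are continuous functions $\phi_{qi}:[-R,R]\to[-1,1]$ such that every continuous real function on $[-R,R]^N$ can be written as $\sum_{q=1}^{2N+1}g_q\big(\sum_{i=1}^N\phi_{qi}(\zeta_i)\big)$ with continuous $g_q:\mathbb R\to\mathbb R$.*

**Lemma 5** (Bournez and Pouly [11, Theorem 1.3]). *There is a fixed polynomial vector field $P_0$ with the following property. For all continuous $\Psi:\mathbb R\to\mathbb R$ and $\delta:\mathbb R\to(0,\infty)$, the equation $X'=P_0(X)$ has a solution defined on all of $\mathbb R$ whose first component satisfies $|X_1-\Psi|\le\delta$.*

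**Lemma 6.** *Suppose that a family of trajectories satisfies $|\bar x(t)|\le\sigma(t)$, where $\sigma$ is continuous and decreases to zero. Suppose also that, for each $t_1$, there are $\delta,C>0$ such that $|\bar x(t)|\le C|\bar x(0)|$ on $[0,t_1]$ whenever $|\bar x(0)|\le\delta$. Then (11) holds for some $\beta\in\mathcal{KL}$.*

**Proof.** The quantity $\sup_t|\bar x(t)|$ is bounded and tends to zero with $|\bar x(0)|$, uniformly over the family. It is therefore at most $\alpha(|\bar x(0)|)$ for some $\alpha\in\mathcal K$. Take $\beta(r,t)=\sqrt{\alpha(r)\sigma(t)}$. ∎

## Appendix B: Proof of Lemma 1

*Step 1: an exact representation.* Put $r=1/\rho(\zeta)$ and $I_j=[j-1,j+1]$ for integers $j\ge0$. The sets $D_j=\{\zeta\in D:r\in I_j\}$ are compact. Tietze's theorem and Lemma 4 give continuous maps $g_{jq}:\mathbb R\to\mathbb R^k$ with

$$h(\zeta)=\sum_q g_{jq}\Big(\sum_i\phi_{qi}(\zeta_i)\Big),\qquad \zeta\in D_j.$$

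Fix $\iota\in\{0,1,2\}$ and let $j$ range over the nonnegative integers congruent to $\iota$ modulo 3. The corresponding intervals $I_j$ are disjoint. Define

$$
\begin{aligned}
A_\iota(v)&=\textstyle\sum_j(1-|v-j|)^+ &&(v\in\mathbb R),\\
J_\iota(v)&=Rj &&(v\in I_j),\\
U_{\iota qi}(v)&=j+\phi_{qi}(v-Rj) &&(v\in RI_j),\\
O_{\iota q}(v)&=g_{jq}(v-Nj) &&(v\in NI_j).
\end{aligned}
$$

Extend the last three continuously to $\mathbb R$, affinely across the gaps and constantly to the left of the first interval. Then, on $D$,

$$h(\zeta)=\sum_{\iota=0}^2A_\iota(r)\sum_qO_{\iota q}\Big(\sum_iU_{\iota qi}\big(\zeta_i+J_\iota(r)\big)\Big). \tag{14}$$

Indeed, if $A_\iota(r)\ne0$, then $\zeta\in D_j$ for some $j\equiv\iota$, and the sum over $q$ equals $h(\zeta)$. Also $A_0(r)+A_1(r)+A_2(r)=1$.

The functions $J_\iota$ and $U_{\iota qi}$ tend to $+\infty$ at $+\infty$. Hence the argument of every one-variable function in (14) tends to $+\infty$ as $r\to\infty$, uniformly on $D$. The sets $\{\zeta\in D:r\le\text{const}\}$ are compact, so each argument is a *proper* map $D\to\mathbb R$.

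*Step 2: approximation.* Let $n_0$ be the number of scalar one-variable functions in (14). It depends only on $N$ and $k$. We replace these functions one at a time: first the components of the $O_{\iota q}$ and the $A_\iota$, then the $U_{\iota qi}$, and last the $J_\iota$.

When a function $\Psi$ is replaced, its argument $\alpha(\zeta)$ is still the original proper map. The current expression has the form $\Phi(\zeta,\Psi(\alpha(\zeta)))$, with $\Phi$ continuous on $D\times\mathbb R$. For each integer $l$, the set $\alpha^{-1}([l,l+1])$ is compact. So there is $\delta_l>0$ such that changing $\Psi$ by at most $\delta_l$ changes the expression on this set by at most $\varepsilon/n_0$.

Choose a positive continuous function $\delta$ with $\delta\le\delta_l$ on $[l,l+1]$ for every $l$. Replace $\Psi$ by the first component of a solution $X^\Psi$ given by Lemma 5. After $n_0$ replacements we have a map $\tilde h$, smooth on $\{\rho>0\}$, with $|\tilde h-h|\le\varepsilon$ on $D$. In particular, $|\tilde h|\le1$ on $D$.

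*Step 3: a polynomial system.* Let $Y(\zeta)$ list $\zeta$, $r$, and all the vectors $X^\Psi$ evaluated at their arguments in the formula for $\tilde h$. These arguments are linear in $Y$, and $\tilde h$ is a polynomial in $Y$. Apply the chain rule from the innermost function outward, using $\nabla r=-r^2\nabla\rho$ and $(X^\Psi)'=P_0(X^\Psi)$. This shows that $\partial Y/\partial\zeta$ is a polynomial in $Y$. All these polynomials depend only on $N,\rho,k$.

*Step 4: bounded ratios.* Put

$$\sigma=\frac1{1+|Y|_2^2},\qquad b=(\tilde h,\ \sigma,\ \sigma Y).$$

Then $|b|\le1$ on $D$, and $\partial b/\partial\zeta$ is a polynomial in $\sigma$ and $Y$. Since $Y=(\sigma Y)/\sigma$, there is an integer $E\ge0$ such that $\sigma^E\,\partial b/\partial\zeta$ is a polynomial in $b$. Set $Z=\sigma^{E+1}(1,b)$. Then

$$\frac{\partial Z}{\partial\zeta_i}=(E+1)\Big(\sigma^E\frac{\partial\sigma}{\partial\zeta_i}\Big)(1,b)+\sigma\Big(0,\ \sigma^E\frac{\partial b}{\partial\zeta_i}\Big).$$

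Because $\sigma$ is a component of $b$, the right-hand side is a polynomial in $b$, depending only on $N,\rho,k$. This proves (4). ∎

## Appendix C: Proof of Theorem 2

Let $G$ be the given controller, with attractor $\mathcal A$. Lemma 2 gives $V$ such that, with $a=1/3$,

$$\nabla V(z)\cdot(f(\bar x),g)\le-3aV(z),\qquad g\in G(z). \tag{15}$$

Choose $c>\max_{K\times\{w_0\}}V$, and put $\Omega=\{V\le3c\}$ and $\Lambda=1+\max_\Omega|\nabla V|_1$. Choose $C\ge1$ such that $|g_u|\le C|\bar x|$ and $|g_w|\le C$ for all $z\in\Omega$ and $g\in G(z)$. Set $\gamma=4C$.

*Step 1: a continuous law.* We use Artstein's partition-of-unity argument [20]. Let $\Omega^*=\Omega\cap\{\bar x\ne0\}$, on which $V>0$. For $z\in\Omega^*$, any fixed $g\in G(z)$ satisfies

$$\nabla V\cdot(f,g)\le-2aV,\qquad |g_u|\le2C|\bar x|,\qquad |g_w|\le C \tag{16}$$

on a neighborhood of $z$. These conditions are convex in $g$. A partition of unity therefore gives a continuous map $g^*=(g_u^*,g_w^*)$ that satisfies (16) on $\Omega^*$.

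*Step 2: the coarse evaluator.* This evaluator keeps $w$ under control on $\{\bar x=0\}$, where Theorem 1(c) will not apply to the other one. It is omitted when $p=0$.

On the compact set $\Sigma=\{z\in\Omega:\bar x=0,\ V\ge c\}$ we have $f=0$ and $g_u=0$. By (15), $\nabla_wV\ne0$ there. Choose $\mu>0$ such that

$$\mu|\nabla_wV|_2^2-(\gamma+1)|\nabla_wV|_1\ge3ac\quad\text{on }\Sigma. \tag{17}$$

Set $\Gamma=1+2\mu\Lambda$. Let $\nu^{\rm c}$ be the output of the evaluator on $\Omega$ with

$$\rho=1,\qquad h^{\rm c}=-\mu\nabla_wV/\Gamma,\qquad \varepsilon=1/\Gamma.$$

By (5), $\Delta=\Gamma\hat h^{\rm c}+\mu\nabla_wV$ is continuous and $|\Delta|\le1$.

*Step 3: the fine evaluator.* Let $(\nu_u,\nu_w)$ be the output of the evaluator on $\Omega$ with

$$\rho=|\bar x|_2^2,\qquad h=\Big(\frac{g_u^*}{\gamma|\bar x|},\ \frac{g_w^*-\Delta}{\gamma}\Big),\qquad \varepsilon=\frac{aV}{\gamma\Lambda(1+|\bar x|)}.$$

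By (16), $|h|\le\frac12$, as required.

If $z\in\Omega^*$ and both evaluators deliver their realized functions, then (5) and (10) give

$$\big|(\dot u,\dot w)-(g_u^*,\ g_w^*-\mu\nabla_wV)\big|\le aV/\Lambda.$$

Together with (16), this yields

$$\dot V\le-aV. \tag{18}$$

If $z\in\Sigma$ and the coarse evaluator delivers $\hat h^{\rm c}$, then $\dot{\bar x}=0$ and $\dot w=\gamma\nu_w+\Delta-\mu\nabla_wV$. By (17), inequality (18) again holds, whatever the value of $\nu_w\in[-1,1]^p$.

*Step 4: the closed loop.* Choose $L$ such that $|\dot z|\le L$ and $|\dot{\bar x}|\le L|\bar x|$ on $\Omega$, for all relay values in (10). This is possible before $T$ is chosen, since relay values lie in $[-1,1]$. Take $T=c/(2L\Lambda)$ for both evaluators. Their dimensions and their polynomials $\rho$ depend only on $n,m,p$, which gives the size bound.

Let $\mathcal E,\mathcal E_0$ and $\mathcal E^{\rm c},\mathcal E_0^{\rm c}$ be the sets of Section 3.2 for the two evaluators. Consider any Filippov solution starting in

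$$\mathcal I=\{V\le2c\}\times\mathcal E\times\mathcal E^{\rm c}.$$

As long as $z\in\Omega$, Theorem 1 applies and

$$e^{-Lt}|\bar x(0)|\le|\bar x(t)|\le e^{Lt}|\bar x(0)|. \tag{19}$$

On $[0,T]$ we have $V\le2c+L\Lambda T=5c/2$.

*Case i:* $\bar x(0)\ne0$. By (19), $\bar x$ never vanishes. Theorem 1(c) applies to both evaluators, so (18) holds for almost every $t\ge T$.

*Case ii:* $\bar x(0)=0$. By (19), $\bar x\equiv0$. Theorem 1(c) applies to the coarse evaluator, so (18) holds for almost every $t\ge T$ at which $V\ge c$.

In both cases $V$ never reaches $3c$. By Theorem 1(a), the solutions exist for all $t\ge0$ and are uniformly bounded. For $t\ge T$ we have $V\le3ce^{-a(t-T)}$ in Case i, and $V\le\max\{c,3ce^{-a(t-T)}\}$ in Case ii.

Since $V$ vanishes only on $\mathcal A\subset\{\bar x=0\}$, compactness shows that $\bar x(t)\to0$ uniformly over these solutions. Lemma 6 and (19) give (11). Moreover,

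$$\omega(\mathcal I)\subset\{\bar x=0,\ V\le c\}\times\mathcal E_0\times\mathcal E_0^{\rm c}\subset\operatorname{int}\mathcal I .$$

By Lemma 3, $\omega(\mathcal I)$ is an asymptotically stable compact subset of $\{\bar x=0\}$, and its basin contains $\mathcal I$.

Finally, let $W$ be the product of a small closed ball around $w_0$ with $\mathcal E\times\mathcal E^{\rm c}$, so that $K\times W\subset\mathcal I$. The statements about $s$ follow from Theorem 1(b). ∎

## Appendix D: Proof of Theorem 3

Define $V,a,c,\Omega,\Lambda$ as in Appendix C, now with $\mathcal A=\{0\}$ and $w_0=0$. Let $C\ge1$ bound $G$ on $\Omega$. The argument of Step 1 there gives a continuous map $g^*$ on $\Omega\setminus\{0\}$ with $|g^*|\le C$ and $\nabla V\cdot(f,g^*)\le-2aV$.

Add a state $\tau$ with $\dot\tau=-a\tau$, and put $\psi(v)=\min\{1,(2v-1)^+\}$. Use one evaluator with input $(z,\tau)\in\Omega\times[0,1]$ and data

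$$\rho=\tau^2,\qquad h=\psi\Big(\frac{V(z)}{c\tau}\Big)\frac{g^*(z)}{2C},\qquad \varepsilon=\frac{ac\tau}{2C\Lambda}.$$

Here $h(0,\tau)=0$, and the cutoff makes $h$ continuous for $\tau>0$.

Choose $L\ge2C+a$ such that $|f|\le L\min\{1,|\bar x|\}$ on $\Omega$, and put $T=c/(2L\Lambda)$. The controller is

$$(\dot u,\dot w)=\begin{cases}0,&\tau>e^{-aT},\\ 2C\nu,&\tau<e^{-aT}.\end{cases}$$

It is finite-cell, with size bounded in terms of $n,m,p$. Initialize it at $w=0$, $\tau=1$, $\theta=(1,0)$ and $\chi^1=\chi^2=\chi^\circ$. Then $\tau=e^{-at}$, and the additional switch occurs only at $t=T$.

On $[0,T]$ we have $V\le3c/2$. Afterwards, as long as $z\in\Omega$, Theorem 1(c) gives $\nu=\hat h(z,\tau)$ almost everywhere. At such times, if $V\ge ce^{-at}$, the cutoff equals one and

$$\dot V\le-2aV+ac\tau\le-aV.$$

Thus $e^{at}V$ is nonincreasing whenever it is at least $c$, and

$$V(z(t))\le2ce^{-a(t-T)},\qquad t\ge T.$$

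So $z$ stays in $\Omega$ and tends to zero uniformly. Theorem 1 gives boundedness of the whole state and $s\equiv0$.

Fix $t_1>0$. By the second part of (5), $(\dot u,\dot w)=0$ almost everywhere on $[0,t_1]$ as long as $V\le ce^{-at_1}/2$. For sufficiently small $\bar x(0)$, Gronwall's inequality shows that this condition persists, and that $|\bar x(t)|\le e^{Lt}|\bar x(0)|$ on $[0,t_1]$. Lemma 6 gives (11). ∎

## Appendix E: Proof of Theorem 4

Let $f$ be the right-hand side of (12), and put $e=u-\sin x$. The smooth law $\dot u=f(x,u)\cos x-e$ gives

$$\dot x=-x\varphi(x)+e^2,\qquad \dot e=-e.$$

The function $x\varphi(x)$ is odd, strictly increasing and unbounded. Hence the first equation is input-to-state stable with input $e$, and the cascade is globally asymptotically stable.

Now suppose that a controller (13) makes the origin of $z=(x,v)$ asymptotically stable. Let $F$ be the closed-loop map, and take $V$ from Lemma 2.

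*Step 1: a degree argument.* Fix $c>0$. For small $\delta>0$, every element of $F(z)+(\delta,0)$ has negative inner product with $\nabla V(z)$ on $\{V=c\}$. The straight-line homotopy from $F+(\delta,0)$ to $-\nabla V$ therefore has no zero on the boundary of $\{V<c\}$.

The only critical point of $V$ is its minimum at the origin, so $\nabla V$ has degree one on $\{V<c\}$ [21]. By degree theory for regular maps [22], $F+(\delta,0)$ has a zero in this set. Letting $c\to0$, we obtain points $z_j=(x_j,v_j)\to0$ such that

$$0\in G(z_j),\qquad f(x_j,u_j)<0,\qquad u_j=H_1x_j+H_2v_j.$$

By (12), this implies

$$x_j>0,\qquad |u_j-\sin x_j|<r_j:=\sqrt{x_j\varphi(x_j)}.$$

*Step 2: the static characteristic.* Let $\mathcal B$ be an open ball around the origin contained in the basin, and put

$$\mathcal C=\{(x,H_1x+H_2v):(x,v)\in\mathcal B,\ 0\in G(x,v)\}\subset\mathbb R^2.$$

By the Tarski–Seidenberg theorem, $\mathcal C$ is described by sign conditions on finitely many nonzero polynomials. Their product $P$ is nonzero and vanishes on $\partial\mathcal C$.

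For large $j$, the point $(x_j,u_j)$ belongs to $\mathcal C$. The point $(x_j,\sin x_j+r_j)$ does not, since $f$ vanishes there and the basin contains no nonzero equilibrium. The segment between these points therefore meets $\partial\mathcal C$. Since $P$ is locally Lipschitz,

$$P(x_j,\sin x_j)=O(r_j).$$

As $x_j\to0$, the number $r_j$ tends to zero faster than every power of $x_j$. The analytic function $P(x,\sin x)$ must therefore vanish identically. Then, for every $u\in[-1,1]$, the polynomial $P(\cdot,u)$ has infinitely many zeros. This forces $P=0$, a contradiction. ∎

## References

1. Johansson M. *Piecewise Linear Control Systems*. Springer; 2003.
2. Utkin VI. *Sliding Modes in Control and Optimization*. Springer; 1992.
3. Utkin V, Shi J. Integral sliding mode in systems operating under uncertainty conditions. *Proc. 35th IEEE Conference on Decision and Control*; 1996: 4591–4596.
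4. Gao Q, Liu L, Feng G, Wang Y, Qiu J. Universal fuzzy integral sliding-mode controllers based on T-S fuzzy models. *IEEE Trans. Fuzzy Systems* 2014; 22(2): 350–362.
5. Zhang C, Gao Q, Deng Y, Qiu J. An integral sliding-mode parallel control approach for general nonlinear systems via piecewise affine linear models. arXiv:2101.05039.
6. Steentjes TRV, Lazar M, Doban AI. Construction of continuous and piecewise affine feedback stabilizers for nonlinear systems. *IEEE Trans. Automatic Control* 2021; 66(9): 4059–4068.
7. Ancona F, Bressan A. Patchy vector fields and asymptotic stabilization. *ESAIM: COCV* 1999; 4: 445–471.
8. Maiorov V, Pinkus A. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 1999; 25: 81–91.
9. Sira-Ramírez H. *Sliding Mode Control: The Delta-Sigma Modulation Approach*. Birkhäuser; 2015.
10. Kolmogorov AN. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 1957; 114: 953–956.
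11. Bournez O, Pouly A. A universal ordinary differential equation. *Logical Methods in Computer Science* 2020; 16(1). arXiv:1702.08328.
12. Bournez O, Graça D, Pouly A. On the functions generated by the general purpose analog computer. *Information and Computation* 2017; 257: 34–57.
13. Branicky MS. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 1995; 138: 67–100.
14. Brockett RW. Asymptotic stability and feedback stabilization. In: *Differential Geometric Control Theory*. Birkhäuser; 1983: 181–191.
15. Ryan EP. On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback. *SIAM J. Control Optim.* 1994; 32(6): 1597–1604.
16. Filippov AF. *Differential Equations with Discontinuous Righthand Sides*. Kluwer; 1988.
17. Coron JM. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 1992; 5: 295–312.
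18. Teel AR, Praly L. A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions. *ESAIM: COCV* 2000; 5: 313–367.
19. Goebel R, Sanfelice RG, Teel AR. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press; 2012.
20. Artstein Z. Stabilization with relaxed controls. *Nonlinear Analysis* 1983; 7(11): 1163–1173.
21. Krasnosel'skii MA, Zabreiko PP. *Geometrical Methods of Nonlinear Analysis*. Springer; 1984.
22. Cellina A, Lasota A. A new approach to the definition of topological degree for multi-valued mappings. *Atti Accad. Naz. Lincei Rend.* 1969; 47: 434–440.
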